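# Necessary and Sufficient Conditions for Gradient Convergence of Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which sequences of polling sets make direct search, with sufficient decrease and step-size expansion, drive the gradient to zero on every function that is bounded below and has a uniformly continuous gradient. No individual set is required to be positive spanning. We give two exact answers. In dimension at least three, convergence holds for every polling rule and every enlargement of the sets if and only if the sets offering uniform descent exceed an explicit proportion in all windows of some fixed length. Under complete polling, symmetric sets give convergence if and only if they span the space uniformly over windows and explicit series diverge. Consequently, in dimension at least two, polling one pair of opposite Halton or Kronecker directions per iteration gives $\lim_k\|\nabla f(x_k)\|=0$ on every such function. Independent uniform pairs behave differently. For almost every such sequence, $\liminf_k\|\nabla f(x_k)\|=0$ on all these functions, but the full limit fails on a $C^\infty$ function that depends on the sequence.

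**Keywords:** derivative-free optimization, direct search, sufficient decrease, gradient convergence, quasi-random directions

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x) \tag{1.1}$$

when only values of $f$ are available. Direct search [5, 6, 11] polls $f$ along a finite set $\mathcal D_k$ of directions, moves if it finds enough decrease, and adjusts its step size according to the outcome. The main design choice is the sequence $\{\mathcal D_k\}$, and our aim is to determine which sequences work.

**Direct search and known convergence results.** The classical theory assumes that the cosine measures of the sets $\mathcal D_k$ are bounded away from zero. It then yields $\liminf_k\|\nabla f(x_k)\|=0$ [11, Theorem 3.11]. The stronger conclusion

$$\lim_{k\to\infty}\|\nabla f(x_k)\|=0 \tag{1.2}$$

was obtained with complete polling [11, Theorem 3.14] and with line searches [14]. Huang and Zhang [9] prove that expanding the step size after each success is enough. This conclusion also appears in [13] and in [6, Theorem 2.2 of the first arXiv version]. The results of [6, 9, 11, 13] require each $\mathcal D_k$ to be positive spanning, and hence to contain at least $n+1$ directions. Audet [3] shows by examples that several conclusions of pattern search theory cannot be improved.

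**Recent developments.** Gratton, Royer, Vicente, and Zhang [8] show that a few random directions give the lim inf guarantee almost surely, provided that descent has conditional probability at least a threshold $p_0$. Huang and Zhang [10] prove non-convergence below this threshold on convex functions. Both works fix $f$ and then draw the directions. Software often does the reverse: the directions are fixed by a seed or a low-discrepancy sequence [1, 7], and are then used on every problem. To our knowledge, no condition on a given sequence $\{\mathcal D_k\}$ was known to be both necessary and sufficient for (1.2).

**Contribution.** We give such conditions for direct search with step-size expansion, over the class of functions that are bounded below and have a uniformly continuous gradient.

- For $n\ge3$, a *growth condition* is equivalent to (1.2) holding under every polling rule and every enlargement of the sets (Theorem 4.1). If it fails, one extra direction per iteration can create a nonstationary accumulation point. The theorem of [9] is the sufficiency part for windows of length one.
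- For symmetric sets under complete polling, with no enlargement, (1.2) is equivalent to a *window condition* together with a *series condition* (Theorem 4.2).
- For $n\ge2$, one quasi-random pair $\{\pm d_k\}$ per iteration gives (1.2) on the whole class (Corollary 5.1). Almost every sequence of independent uniform pairs gives the lim inf guarantee on the whole class, but not (1.2) (Theorem 5.1).

**Organization.** Section 2 states the algorithm and the three conditions, and Section 3 gives preliminary lemmas. Section 4 proves the two characterizations. Section 5 applies them, and Section 6 concludes.

## 2 Framework and assumptions of the algorithm

We study the following method.

---

**Algorithm 2.1** Direct search based on sufficient decrease

Take $x_0\in\mathbb R^n$, $\alpha_0>0$, $\theta\in(0,1)$, $\gamma>1$, a forcing function $\rho$, and sets $\mathcal D_0,\mathcal D_1,\dots$. For $k=0,1,\dots$:

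1. Look for $d\in\mathcal D_k$ with
$$f(x_k)-f(x_k+\alpha_kd)>\rho(\alpha_k). \tag{2.1}$$
2. If there is one (*success*), accept such a $d$ and set $x_{k+1}=x_k+\alpha_kd$ and $\alpha_{k+1}=\gamma\alpha_k$. Otherwise (*failure*), set $x_{k+1}=x_k$ and $\alpha_{k+1}=\theta\alpha_k$.

---

A *polling rule* selects the accepted direction from the values observed so far. *Opportunistic* polling accepts the first direction satisfying (2.1). *Complete* polling accepts the one with the largest decrease, taking the first in case of a tie. The first assumption below holds throughout, and the second is used only where stated.

**Assumption 2.1.** *Each $\mathcal D_k$ is a nonempty finite set of unit vectors, and $\rho(\alpha)=c\alpha^p$ with $c>0$ and $p>1$.*

**Assumption 2.2.** *Either polling is complete, or each $\mathcal D_k$ is contained in a pair $\{d_k,-d_k\}$.*

Let $\mathcal F$ be the class of $C^1$ functions on $\mathbb R^n$ that are bounded below and have a uniformly continuous gradient. We write $g_k=\nabla f(x_k)$. "Convergence on $\mathcal F$" means (1.2) for all $f\in\mathcal F$, $x_0$, and $\alpha_0$.

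**Definition 2.1** (Cosine measure [11])**.** For a finite set $\mathcal D$ of unit vectors and $v\ne0$, let $\operatorname{cm}(\mathcal D,v)=\max_{d\in\mathcal D}d^{\mathsf T}v/\|v\|$ and $\operatorname{cm}(\mathcal D)=\min_{v\neq0}\operatorname{cm}(\mathcal D,v)$.

Put

$$\Lambda=\gamma/\theta,\qquad p_0=\frac{\log(1/\theta)}{\log\Lambda}\in(0,1).$$

Any $N$ iterations with $s$ successes multiply the step size by $\Lambda^{s-p_0N}$. For a unit vector $v$ and $\kappa>0$, define

$$U_k(v,\kappa)=\Lambda^{s_k-p_0k},\qquad s_k=\#\{j<k:\operatorname{cm}(\mathcal D_j,v)>\kappa\}.$$

**Definition 2.2.** The *growth*, *window*, and *series* conditions on $\{\mathcal D_k\}$ are the following.

**(G)** There are $N\ge1$ and $\kappa>0$ such that, for every $k$ and every unit $v$, more than $p_0N$ indices $j\in[k,k+N)$ satisfy $\operatorname{cm}(\mathcal D_j,v)\ge\kappa$.

**(W)** There are $N\ge1$ and $\kappa>0$ such that $\operatorname{cm}(\mathcal D_k\cup\dots\cup\mathcal D_{k+N-1})\ge\kappa$ for every $k$.

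**(S)** For every unit $v$ there is $\kappa>0$ such that $\sum_kU_k(v,\kappa)=\infty$.

**Remark 2.1.** (a) Condition (G) implies (W) and (S). Its case $N=1$ is the classical assumption. All three conditions are preserved when the sets are enlarged.

(b) If (G) or (W) holds for all large $k$, then it holds for all $k$ once $N$ is replaced by a large multiple. So if either condition fails, it is violated at arbitrarily late $k$ for every $N$ and $\kappa$.

(c) The threshold $p_0$ comes from [8], and a random series analogous to that in (S) drives the analysis in [10]. For $\mathcal D_k=\{\pm d_k\}$, condition (W) is the uniform linear independence used for line-search methods in [15].

## 3 Preliminary results

The first lemma is standard and needs no spanning property.

**Lemma 3.1.** *If $f$ is bounded below, then $\alpha_k\to0$.*

*Proof.* The sum of $\rho(\alpha_k)$ over the successes is finite. If there are finitely many successes, $\alpha_k$ eventually decays geometrically. Otherwise their step sizes tend to zero, and every step size after the first success is at most $\gamma$ times that of the latest success. □

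The next lemma lets us freeze the gradient over a window.

**Lemma 3.2.** *Let $f\in\mathcal F$, $\epsilon,\kappa>0$, and $N\ge1$. For all large $k$ with $\|g_k\|\ge\epsilon$, every $j\in[k,k+N)$ with $\operatorname{cm}(\mathcal D_j,-g_k)\ge\kappa$ is a success. Under Assumption 2.2, it also satisfies $f(x_j)-f(x_{j+1})\ge\kappa\epsilon\alpha_j/2$.*

*Proof.* The segments from $x_j$ to its trial points lie within $N\gamma^N\alpha_k$ of $x_k$. For large $k$, we therefore have $\|\nabla f-g_k\|\le\kappa\epsilon/2$ on them, and also $\rho(\alpha_j)<\kappa\epsilon\alpha_j/2$. A direction $d$ with $-g_k^{\mathsf T}d\ge\kappa\|g_k\|$ decreases $f$ by at least $\kappa\epsilon\alpha_j/2$, while $-d$ increases $f$. □

The last lemma adapts a summation argument from trust-region theory (see [4]).

**Lemma 3.3.** *Let $f\in\mathcal F$, and suppose that $\sum_{k:\|g_k\|\ge\epsilon}\alpha_k<\infty$ for every $\epsilon>0$. Then either $g_k\to0$, or $\sum_k\alpha_k<\infty$ and $\{x_k\}$ converges to a nonstationary point.*

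*Proof.* Suppose that $\limsup_k\|g_k\|>2\epsilon>0$. Choose $\delta>0$ so that $\nabla f$ changes by at most $\epsilon$ over distance $\delta$. Choose $k$ with $\|g_k\|>2\epsilon$ and $\sum_{j\ge k:\|g_j\|\ge\epsilon}\alpha_j\le\delta$. By induction, $\|x_j-x_k\|\le\delta$ and $\|g_j\|\ge\epsilon$ for all $j\ge k$. The second alternative follows. □

**Remark 3.1.** Let $f$ be $C^1$ near a compact set $K$, and let $\xi$ be a smooth cutoff with compact support in that neighborhood and equal to one near $K$. Then $\xi f+(1-\xi)\|x\|^2$ agrees with $f$ near $K$, belongs to $\mathcal F$, and has compact level sets. Its gradient is Lipschitz if that of $f$ is. Counterexamples with bounded iterates therefore need only be defined locally.

## 4 Main results

Section 4.1 states the theorems, and Section 4.2 proves sufficiency. Sections 4.3–4.5 prove the necessity of (G), (S), and (W), respectively.

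### 4.1 Main theorems and proof strategy

Implementations often try an additional direction first, for example one suggested by a model. Our first theorem allows for this. An *enlargement* of $\{\mathcal D_k\}$ is a sequence of finite sets of unit vectors $\mathcal D_k'\supseteq\mathcal D_k$.

**Theorem 4.1.** *Consider Algorithm 2.1 with $n\ge3$. The following are equivalent.*

*(a) Condition (G) holds.*

*(b) Convergence on $\mathcal F$ holds for every enlargement and every polling rule.*

*(c) For every enlargement, polling rule, $x_0$, $\alpha_0$, and $f\in\mathcal F$ with compact level sets, all accumulation points of $\{x_k\}$ are stationary.*

*The implication (a)⇒(b) holds for every $n$. If $p\ge2$, the equivalence remains true when $\mathcal F$ is restricted to functions with a Lipschitz gradient.*

The second theorem concerns the sets exactly as given.

**Theorem 4.2.** *Consider Algorithm 2.1 under Assumption 2.2.*

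*(a) If (W) and (S) hold, then convergence on $\mathcal F$ holds.*

*(b) If (W) holds and (S) fails, then there is $f\in\mathcal F$ with compact level sets for which, from $x_0=0$ and $\alpha_0=1$, the iterates converge to a nonstationary point.*

*(c) If $\mathcal D_k=-\mathcal D_k$ for all $k$ and (W) fails, then there is a $C^\infty$ function, bounded below and with bounded derivatives of every positive order, for which $\limsup_k\|g_k\|\ge1/2$ from $x_0=0$ and $\alpha_0=1$.*

*In particular, for symmetric sets, convergence on $\mathcal F$ is equivalent to (W) and (S) together.*

There are two ways for (1.2) to fail. The step size may collapse at a nonstationary point, which (S) prevents. Or the iterates may repeatedly cross regions of large gradient almost parallel to a level set. Condition (G) prevents such crossings by forcing the step size to grow, and (W) prevents them by forcing a decrease proportional to the distance traveled.

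The main difficulty lies in the converses. A violation of (G) or (W) may occur only in rare windows, far apart in time. The objective must deliver the iterates to each window with a suitable step size, while the total decrease stays finite.

We fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $[2,5]$ and equals one on $[3,4]$.

### 4.2 Sufficiency

The first proof applies the geometric-growth argument of [9] to every $N$th iterate.

*Proof of (a)⇒(b)⇒(c) in Theorem 4.1.* Since (G) passes to enlargements, it suffices to treat $\{\mathcal D_k\}$. Fix $\epsilon>0$. By (G) and Lemma 3.2, there is $\lambda>1$ such that $\alpha_{j+N}\ge\lambda\alpha_j$ for all large $j$ with $\|g_j\|\ge\epsilon$. Suppose that $\|g_k\|>2\epsilon$ for a large $k$. By Lemma 3.1, there is a first $h\ge1$ with $\|g_{k+hN}\|<\epsilon$. Then

$$\|x_{k+hN}-x_k\|\le N\gamma^N\sum_{i<h}\alpha_{k+iN}\le\frac{N\gamma^N}{\lambda-1}\,\sup_{j\ge k}\alpha_j .$$

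The right-hand side tends to zero as $k\to\infty$, which contradicts the uniform continuity of $\nabla f$. This proves (b), and (c) follows by continuity. □

*Proof of Theorem 4.2(a).* Fix $\epsilon>0$. For large $k$ with $\|g_k\|\ge\epsilon$, condition (W) and Lemma 3.2 give

$$f(x_k)-f(x_{k+N})\ge\kappa\epsilon\theta^N\alpha_k/2 .$$

The left-hand sides have a finite sum, so Lemma 3.3 applies. Suppose that $\sum_k\alpha_k<\infty$ and $x_k\to x^*$ with $\nabla f(x^*)\ne0$. Let $v=-\nabla f(x^*)/\|\nabla f(x^*)\|$, and take $\kappa$ from (S). By Lemma 3.2, every large $j$ with $\operatorname{cm}(\mathcal D_j,v)>\kappa$ is a success. Hence $\alpha_k/U_k(v,\kappa)$ is eventually nondecreasing, and $\sum_k\alpha_k=\infty$. This is a contradiction. □

### 4.3 Necessity of the growth condition

We first show that a window violating (G) allows a long journey with short steps.

**Lemma 4.1.** *For every $R>0$ there is $N$ with the following property. Let $P$ consist of at most $p_0N$ out of $N$ consecutive indices. Then there are a subinterval $J$ and a set $\mathcal S$ with $P\cap J\subseteq\mathcal S\subseteq J$ such that succeeding exactly on $\mathcal S$ gives*

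$$\sum_{j\in\mathcal S}\alpha_j\ge R\max_{j\in J}\alpha_j .$$

*Proof.* Label the indices $0,\dots,N-1$. Put $w_j=\#(P\cap[0,j))-p_0j$ and $H=\lceil\Lambda R\rceil$. Succeeding exactly on $P$ makes $\alpha_j$ proportional to $\Lambda^{w_j}$, and $w_N\le w_0=0$.

Suppose first that $w_b<w_a-H$ for some $a<b$. We may assume that $a$ maximizes $w$ on $[a,b]$. For $r=1,\dots,H$, let $j_r$ be the last index in $[a,b]$ with $w_{j_r}\ge w_a-r$. Then $j_r<b$ and $j_r\notin P$. The $j_r$ are distinct because $w$ falls by at most $p_0<1$ per step. Take $J=[a,b)$ and $\mathcal S=(P\cap J)\cup\{j_1,\dots,j_H\}$. After $r$ of the added successes, the exponent is $w_j+r\le w_a$. At $j_r$, it is at least $w_a-1$. So the largest step size is $\alpha_a$, and the sum is at least $H\alpha_a/\Lambda\ge R\alpha_a$.

Otherwise, $|w_j|\le H$ for all $j$, and $\#P\ge p_0N-H$. With $J=[0,N)$ and $\mathcal S=P$, the ratio of the sum to the maximum is at least $(p_0N-H)\Lambda^{-2H}$. This exceeds $R$ for large $N$. □

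The next lemma realizes a prescribed pattern of successes and failures along a line.

**Lemma 4.2.** *There is $\eta\in(0,1/8]$, depending only on $\gamma,\theta,p$, with the following property. Let $\{\alpha_k\}$ arise from a prescribed pattern of successes and failures. Let $t_k\to\infty$ satisfy $t_{k+1}=t_k$ at failures, and*

$$(1-\eta)\alpha_k\le t_{k+1}-t_k\le\alpha_k\quad\text{at successes}. \tag{4.1}$$

*Let $\varphi$ be a continuous nonincreasing function that falls by $(1+\eta)\rho(\alpha_k)$ on $[t_{k+1}-\eta\alpha_k,t_{k+1}]$ for each success $k$, and is constant between these intervals. Then, at every failure $k$,*

$$\varphi(t_k)-\varphi(t)\le(1-\eta)\rho(\alpha_k)\quad\text{for all }t\le t_k+\alpha_k .$$

*Proof.* Let $j_1<\dots<j_r$ be the successes after $k$ whose intervals begin before $t_k+\alpha_k$. By (4.1), $\sum_i\alpha_{j_i}\le\alpha_k/(1-2\eta)$. Moreover, $\alpha_{j_1}\le\theta\alpha_k$ and $\alpha_{j_i}\le\gamma\alpha_{j_{i-1}}$. Hence each $\alpha_{j_i}$ is at most $\lambda\alpha_k$, where

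$$\lambda=\max\Big\{\theta,\ \frac{\gamma}{(\gamma+1)(1-2\eta)}\Big\}.$$

The total fall is at most $(1+\eta)\lambda^{p-1}\rho(\alpha_k)/(1-2\eta)$. As $\eta\to0$, the coefficient of $\rho(\alpha_k)$ tends to a number less than one. □

To keep the iterates bounded, we wind this line into a spiral, a device familiar from gradient flows [2].

*Proof of (c)⇒(a) in Theorem 4.1.* Suppose that (G) fails.

*Step 1: windows.* For $a\in(0,1]$, let $N(a)$ be given by Lemma 4.1 with $R=8\Lambda/a$, and put

$$\kappa(a)=\tfrac12\eta c\,\big(a\Lambda^{-N(a)-1}\big)^{p-1}.$$

By Remark 2.1(b), there are arbitrarily late windows of length $N(a)$, each with a unit *normal* $v$, in which at most $p_0N(a)$ indices satisfy $\operatorname{cm}(\mathcal D_j,v)\ge\kappa(a)$. Take a cluster point of these normals for each $a$, and then a cluster point as $a\to0$. After a rotation, we obtain numbers $a_i\le2^{-i}$ such that arbitrarily late windows for $a_i$ have normals within $2^{-i}$ of $e_n$.

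*Step 2: iterates.* Write $x=(x',z)$, where $z$ is the last coordinate. Let $(r,t)$ be polar coordinates in the plane of the first two coordinates. In this plane the iterates will lie on the spiral $r=1+1/t$, and $t_k$ denotes the unreduced angle. The coordinates numbered $3,\dots,n-1$ remain zero. Fix a large $i_0$, and start with $t_0=2\pi i_0$, $z=0$, and $\alpha_0=2^{-i_0}$.

In round $i\ge i_0$, choose a late window for $a_i$, with normal $v_i$. Apply Lemma 4.1 to its indices with $\operatorname{cm}(\mathcal D_j,v_i)\ge\kappa(a_i)$, obtaining $J_i$ and $\mathcal S_i$. Before $J_i$, prescribe failures followed by successes. Moving the switch by one index changes the later step sizes by the factor $\Lambda$. If the window is late enough, we can therefore arrange that the largest step size on $J_i$ lies in $[a_i/\Lambda,a_i]$. On $J_i$, prescribe success exactly on $\mathcal S_i$. End $J_i$, and the round, as soon as the angle reaches $2\pi(i+1)$.

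At a success, let $x_{k+1}$ be the first point further along the spiral at distance $\alpha_k$ from $x_k$. Outside the intervals $J_i$, the height $z$ stays constant. During $J_i$, the spiral is lifted to the hyperplane with normal $v_i$ through the first iterate of $J_i$. Write this hyperplane as $z=h_i(x')$.

The tube

$$\mathcal T=\{t>2\pi i_0-1,\ |r-1-1/t|<t^{-2}\}$$

does not overlap itself. Thus $t$ is a smooth function on $\mathcal T$, with $\|\nabla t\|\le1$. The step sizes in round $i$ are $O(2^{-i})$. For large $i_0$, all segments from iterates to trial points therefore lie in

$$\mathcal T'=\{t\ge2\pi i_0-\tfrac12,\ |r-1-1/t|\le t^{-2}/2\}.$$

The speed of the lifted spiral with respect to $t$ is close to one, so (4.1) holds. The step sizes on $\mathcal S_i$ sum to at least $8$, and $8(1-\eta)>2\pi$, so each round does end. Outside the $J_i$, the angles are within $O(2^{-i})$ of a multiple of $2\pi$.

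*Step 3: the objective.* Since $\nabla h_i=O(2^{-i})$, the heights converge to some $z_\infty$, and $h_i-z_\infty=O(2^{-i})$ on bounded sets. Take $\varphi$ as in Lemma 4.2, with each fall a rescaled copy of a fixed smooth step. The successful step sizes in each round sum to $O(1)$, so we can normalize $\varphi(\infty)=0$. On the $i$th turn, $\varphi$ and $\varphi'$ are then $O(2^{-(p-1)i})$. If $p\ge2$, then $\varphi''$ is bounded.

Let $\bar\chi$ be the $2\pi$-periodic extension of $\chi$. Let $\zeta$ be a cutoff that is smooth for $r>1$, vanishes outside $\mathcal T$, equals one on $\mathcal T'$, and has first and second derivatives growing at most polynomially in $t$. For $r>0$, define

$$f(x)=\zeta(x)\Big[\varphi(t)+\bar\chi(t)\big(h_{\lfloor t/2\pi\rfloor}(x')-z_\infty\big)\Big]-\bar\chi(t)(z-z_\infty),$$

where the first term is zero outside $\mathcal T$. On bounded sets, this term and its gradient decay exponentially in $t$, so $f$ is $C^1$ across $r=1$. If $p\ge2$, its second derivatives are locally bounded off $r=1$, so $\nabla f$ is locally Lipschitz. Complete $f$ as in Remark 3.1.

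*Step 4: verification.* On the $i$th turn of $\mathcal T'$, we have $f=\varphi(t)-\bar\chi(t)(z-h_i(x'))$. In particular, $f(x_k)=\varphi(t_k)$ for all $k$. At each prescribed success, add $(x_{k+1}-x_k)/\alpha_k$ to $\mathcal D_k$ and poll it first. It decreases $f$ by $(1+\eta)\rho(\alpha_k)$ and is accepted.

At a prescribed failure outside the $J_i$, the factor $\bar\chi$ vanishes at all trial points, so (2.1) fails by Lemma 4.2. At a prescribed failure $k\in J_i$, we have $v_i^{\mathsf T}d<\kappa(a_i)$ for all $d\in\mathcal D_k$, and $\alpha_k\ge a_i\Lambda^{-N(a_i)-1}$. Since $v_i^{\mathsf T}e_n\ge1/2$,

$$f(x_k)-f(x_k+\alpha_kd)\le(1-\eta)\rho(\alpha_k)+2\kappa(a_i)\alpha_k\le\rho(\alpha_k).$$

Thus the algorithm follows the prescribed iterates. They are bounded, and each round contains one with $\bar\chi=1$, where $\partial f/\partial z=-1$. Hence some accumulation point is nonstationary. □

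### 4.4 Necessity of the series condition

A linear function does not suffice here, since many directions may be descending yet almost orthogonal to $v$. We make those directions fail by a perturbation whose gradient vanishes at the iterates.

*Proof of Theorem 4.2(b).* Let (W) hold with $N$ and $\kappa_0$. Let $v$ be a unit vector with $\sum_kU_k(v,\kappa)<\infty$ for every $\kappa>0$. Put $b_k=\operatorname{cm}(\mathcal D_k,v)$. Cut the indices into *blocks*, ending a block at each $k$ with $b_k\ge\kappa_0$. By (W), each block has length at most $N$. For $m\ge1$, set

$$\mu=\min\{\theta^N,\gamma^{-1}\},\qquad r_m=\frac{\min\{\kappa_0,\mu\}}{m+1},\qquad\kappa_m=r_m^N .$$

Choose first indices of blocks $0=k_1<k_2<\cdots$ such that

$$\sum_{k\ge k_m}U_k(v,\kappa_m)\le\min\{2^{-m},\kappa_m^{1/(p-1)}\}\quad\text{for }m\ge2. \tag{4.2}$$

*Step 1: iterates.* Consider a block in $[k_m,k_{m+1})$, and write $r=r_m$. One of the intervals $(r^{i+1},r^i]$, $1\le i\le N$, contains none of the values $b_k$ of this block. Let $\tau$ be its right endpoint. Then $\kappa_m\le\tau<\kappa_0$, and each $k$ in the block satisfies

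$$b_k>\tau\qquad\text{or}\qquad b_k\le r\tau .$$

In the first case, prescribe success along the first direction of $\mathcal D_k$ that maximizes $v^{\mathsf T}d$. In the second, prescribe failure.

For $k\in[k_m,k_{m+1})$, we have $\alpha_k\le U_k(v,\kappa_m)$. By (4.2), $\sum_k\alpha_k<\infty$, and $\alpha_k^{p-1}\le b_k$ at all successes $k\ge k_2$. We can therefore fix $\lambda>0$ with $\lambda b_k\alpha_k>\rho(\alpha_k)$ at every success. The iterates converge, and the closure $X$ of $\{x_k\}$ is compact.

*Step 2: separation.* Let $k$ be a failure, and let $y=x_k+\alpha_kd$ with $d\in\mathcal D_k$ and $v^{\mathsf T}d>0$. The next success lies in the same block. The preceding success, if there is one, lies in this block or ends the previous block. Both have $b_j>\tau$ and $\alpha_j\ge\mu\alpha_k$.

The values $v^{\mathsf T}x_j$ are nondecreasing. Hence every $x\in X\setminus\{x_k\}$ satisfies $|v^{\mathsf T}(x-x_k)|\ge\mu\tau\alpha_k$. On the other hand, $v^{\mathsf T}(y-x_k)\le r\tau\alpha_k$ with $r\le\mu/2$, and $\|y-x_k\|=\alpha_k$. It follows that

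$$\operatorname{dist}(y,X)\ge\tfrac12\mu\tau\alpha_k,\qquad v^{\mathsf T}(y-x_k)\le\frac{2r}{\mu}\operatorname{dist}(y,X).$$

Only finitely many such points $y$ belong to each $m$, and $r_m\to0$. So there is a continuous nondecreasing function $\omega$, with $\omega(0)=0$, such that all of them satisfy

$$v^{\mathsf T}(y-x_k)\le\omega\big(\operatorname{dist}(y,X)\big)\operatorname{dist}(y,X). \tag{4.3}$$

*Step 3: the objective.* By [16, Chapter VI, Theorem 2], there is a function $\Delta$ that is smooth with bounded gradient off $X$ and satisfies $2\operatorname{dist}(\cdot,X)\le\Delta\le C\operatorname{dist}(\cdot,X)$. The function $\psi(x)=\int_0^{\Delta(x)}\omega$ is nonnegative and $C^1$. It vanishes on $X$ together with its gradient, and $\psi(y)$ is at least the right-hand side of (4.3).

Let $f(x)=\lambda(\psi(x)-v^{\mathsf T}x)$, completed as in Remark 3.1. At a prescribed failure, no trial point decreases $f$. At a prescribed success, the chosen direction satisfies (2.1) and gives the largest decrease, while its opposite increases $f$. The algorithm thus follows the prescribed iterates, and $\nabla f=-\lambda v$ at their limit. □

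**Remark 4.1.** Suppose that $\bigcup_k\mathcal D_k$ is finite. Prescribe success exactly when $b_k>0$. Then $\alpha_k=U_k(v,\kappa)$ for small $\kappa$, and we can take $\psi=0$. In this case, the equivalence in Theorem 4.2 also holds for the class of functions in $\mathcal F$ with a Lipschitz gradient.

### 4.5 Necessity of the window condition

Now the sets are symmetric and (W) fails, which forces $n\ge2$. Since no directions can be added, we steer the algorithm through the slope of $f$. Fix $\nu\in(1/p,1)$ and $\delta>0$ such that

$$\beta:=\nu+\frac{2\delta p}{p-1}<1 .$$

Call an interval of $M$ indices *flat* if some unit $v$ satisfies $|v^{\mathsf T}d|\le M^{-p-3}$ for all directions $d$ in the corresponding sets. By symmetry and Remark 2.1(b), there are arbitrarily late flat intervals of every length.

**Lemma 4.3.** *For every large integer $M_*$, there are a unit vector $u$ and a partition of the indices into consecutive intervals $I_1,I_2,\dots$, of lengths $M_s\ge M_*$, with the following properties.*

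*(a) Infinitely many $I_s$ are flat, $1/6\le M_{s+1}/M_s\le6$, and $\sum_sM_s^{-q}<\infty$ for every $q>0$.*

*(b) Each $I_s$ has at most $M_s^{1-\delta}$ bad indices, where $k\in I_s$ is called bad if $\operatorname{cm}(\mathcal D_k,u)<M_s^{-2\delta}$.*

*Proof.* For $i\ge1$, put $A=2^{i-1}M_*$ and choose a flat interval of length $2A$. Leave a gap of length at least $6A$ between it and the previous one (or index $0$, if $i=1$). Fill the gap with intervals of lengths

$$2A,\ 4A,\ \dots,\ 2^hA,\ B,\ 2^hA,\ \dots,\ 4A,\ 2A,$$

where $h\ge1$ is as large as possible subject to $B\ge2^hA$. Then $B<6\cdot2^hA$. This gives (a), with $\sum_sM_s^{-q}=O(M_*^{-q})$.

If $u$ is uniform on the sphere and $d$ is a unit vector, then $\mathbb P(|u^{\mathsf T}d|<\kappa)\le C_n\kappa$. By symmetry of the sets, the expected number of bad indices in $I_s$ is at most $C_nM_s^{1-2\delta}$. By Markov's inequality, (b) fails with probability at most $C_n\sum_sM_s^{-\delta}$, which is less than one for large $M_*$. □

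*Proof of Theorem 4.2(c).* Put $t(x)=u^{\mathsf T}x$, $t_k=t(x_k)$, $\sigma_s=M_s^{-\nu(p-1)}$, and $\sigma_0=\sigma_1$. We build

$$f(x)=-\int_0^{t(x)}\sigma(\tau)\,d\tau+\sum_s\psi_s(x)$$

in stages, starting from $\sigma\equiv\sigma_1$ and no terms $\psi_s$. Implicit constants do not depend on $s$ or $M_*$, and $M_*$ is taken large.

*Step 1: the construction.* Let $k_s$ be the first index of $I_s$, and write $T_s=t_{k_s}$ and $M=M_s$. We maintain the following properties, which hold for $s=1$.

(i) Where $t\ge T_s-2$, we have $\sigma=\sigma_{s-1}$ and all earlier $\psi$ vanish. All earlier trial points have $t\le T_s+2$.

(ii) We have $\alpha_{k_s}\le1$ and $\log(1/\alpha_{k_s})=O(M^{1-\delta})$.

Redefine $\sigma$ to pass from $\sigma_{s-1}$ to $\sigma_s$ on $[T_s+2,T_s+3]$, by a fixed smooth monotone profile, and to equal $\sigma_s$ afterwards. If $I_s$ is flat with vector $v_s$, set

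$$\psi_s(x)=\chi\big(t(x)-T_s\big)\sin\big(v_s^{\mathsf T}(x-x_{k_s})\big).$$

Otherwise, set $\psi_s=0$. By (i), the earlier iterations are unaffected. Now run the iterations in $I_s$.

*Step 2: single iterations.* Suppose that the step sizes so far are at most one and that $t_k\ge T_s-1$. If $I_s$ is flat, then $|v_s^{\mathsf T}(x-x_{k_s})|\le M^{-p-2}$ on the segments from $x_k$ to its trial points. The derivative of $\psi_s$ along these segments is then $O(M^{-p-2})$. With $C_0=6^{p-1}$, every $d\in\mathcal D_k$ therefore satisfies

$$f(x_k)-f(x_k+\alpha_kd)=\alpha_k\big(\varsigma\,u^{\mathsf T}d+O(M^{-3}\sigma_s)\big)\quad\text{for some }\varsigma\in[\sigma_s/C_0,\,C_0\sigma_s]. \tag{4.4}$$

At a success, this gives

$$\alpha_k=O(M^{-\nu}),\qquad t_{k+1}-t_k\ge\frac{\rho(\alpha_k)}{C_0\sigma_s}-O(M^{-3}). \tag{4.5}$$

So the step sizes remain at most one, and the total backward motion in $t$ during $I_s$ is less than one. By induction, (4.4) holds throughout $I_s$. It also shows that an index that is not bad is a success whenever

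$$\alpha_k\le\ell:=\Big(\frac{\sigma_sM^{-2\delta}}{2cC_0}\Big)^{1/(p-1)}.$$

*Step 3: progress.* By (ii) and $\alpha_{k_{s+1}}\le1$, the interval $I_s$ contains at least $(1-p_0)M-O(M^{1-\delta})$ failures. Those with $\alpha_k\le\ell$ are bad. Hence at least $(1-p_0)M/2$ failures have $\alpha_k>\ell$.

Call a success *large* if $\alpha_k>\ell/\gamma$. In a stretch of iterations with no large success, the indices with $\alpha_k>\ell$ form an initial run of failures. This run has length $O(\log(1/\ell))=O(\log M)$. The number of large successes in $I_s$ is therefore at least a positive multiple of $M/\log M$. By (4.5), each advances $t$ by at least a positive multiple of $M^{-\beta}$. Since $\beta<1$, we obtain $T_{s+1}\ge T_s+7$.

This inequality and the bound on backward motion give (i) for $s+1$. After the last index of $I_s$ with $\alpha_k>\ell$, only bad indices can fail. Thus $\alpha_{k_{s+1}}\ge\theta^{1+M^{1-\delta}}\ell$, which gives (ii) for $s+1$.

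*Step 4: conclusion.* The transitions of $\sigma$ occupy disjoint intervals, and the $\psi_s$ have disjoint supports. Hence $f$ is $C^\infty$, with bounded derivatives of every positive order. By (4.5), $T_{s+1}-T_s=O(M_s^{1-\nu})$. Since $\nu p>1$,

$$\int_0^\infty\sigma=O\Big(\sum_sM_s^{1-\nu p}\Big)<\infty,$$

so $f$ is bounded below. In each flat $I_s$, some iterate has $t_k-T_s\in[3,4]$. There,

$$g_k=-\sigma_su+\cos\big(v_s^{\mathsf T}(x_k-x_{k_s})\big)v_s,$$

which has norm at least $1/2$. This happens infinitely often. □

## 5 Applications to cyclic, quasi-random, and random directions

We start with an example showing that the two characterizations differ.

**Example 5.1.** Let $\mathcal D_k$ cycle through $\{\pm e_1\},\dots,\{\pm e_n\}$, so that (W) holds. For every unit $v$, at least one set per cycle has $\operatorname{cm}(\mathcal D_k,v)\ge n^{-1/2}$. For $v=e_1$, exactly one has a positive value. Thus (S), and with it convergence on $\mathcal F$, is equivalent to $\gamma\theta^{n-1}\ge1$, whereas (G) is equivalent to $\gamma\theta^{n-1}>1$.

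Let $n\ge3$ and $\gamma\theta^{n-1}=1$. The proof of Theorem 4.1 provides an enlargement on which opportunistic polling has a nonstationary accumulation point. On the same enlargement, complete polling converges on $\mathcal F$ by Theorem 4.2(a).

A sequence $\{d_k\}$ on the unit sphere is *well distributed* [12] if, for every continuous $h$, the averages $N^{-1}\sum_{j=k}^{k+N-1}h(d_j)$ tend to the spherical mean of $h$ uniformly in $k$.

Halton sequences are well distributed in the unit cube, because they visit each elementary box periodically. So are Kronecker sequences $k\omega\bmod1$ with $1,\omega_1,\dots,\omega_n$ rationally independent, because their nontrivial Weyl sums are bounded uniformly in the starting index. Apply the inverse normal distribution function to each coordinate and normalize, using any unit vector where this is undefined. This map is continuous almost everywhere and carries Lebesgue measure to the uniform measure. It therefore produces well-distributed directions.

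**Corollary 5.1.** *Let $n\ge2$, and let $\{d_k\}$ be well distributed.*

*(a) With $\mathcal D_k=\{\pm d_k\}$, convergence on $\mathcal F$ holds for all $\gamma>1$ and $\theta\in(0,1)$, under every enlargement and every polling rule.*

*(b) With $\mathcal D_k=\{d_k\}$, convergence on $\mathcal F$ holds if and only if $\gamma\theta>1$.*

*Proof.* Let $h:\mathbb R\to[0,1]$ be continuous, zero below $\kappa$, and one above $2\kappa$. The functions $d\mapsto h(|v^{\mathsf T}d|)$, for unit $v$, form a compact family. Their window averages therefore converge uniformly in both $k$ and $v$. Their common mean tends to $1>p_0$ as $\kappa\to0$. This gives (G), and hence (a).

The mean of $h(v^{\mathsf T}d)$ tends to $1/2$ instead. So the sets $\{d_k\}$ always satisfy (W), and they satisfy (G) if $p_0<1/2$, that is, if $\gamma\theta>1$. If $p_0\ge1/2$, then for every $\kappa>0$ the indices with $v^{\mathsf T}d_j>\kappa$ have limiting frequency less than $p_0$. Thus $U_k(v,\kappa)$ decays geometrically, and Theorem 4.2(b) applies. □

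Independent directions are equidistributed, but not uniformly over windows. This separates the lim inf guarantee from the full limit.

**Theorem 5.1.** *Let $n\ge2$ and $\mathcal D_k=\{\pm d_k\}$, where the $d_k$ are independent and uniform on the unit sphere. With probability one, the following hold for all $\gamma>1$, $\theta\in(0,1)$, $c>0$, and $p>1$.*

*(a) For every $f\in\mathcal F$, $x_0$, and $\alpha_0$, we have $\liminf_k\|g_k\|=0$.*

*(b) For $x_0=0$ and $\alpha_0=1$, there is a $C^\infty$ function, bounded below and with bounded derivatives of every positive order, for which $\limsup_k\|g_k\|\ge1/2$.*

*Proof.* (a) Fix a rational $q\in(0,1)$. Choose $\kappa>0$ with $\mathbb P(|e_1^{\mathsf T}d_0|\ge2\kappa)>q$, and put

$$Z_i=\min_{\|v\|=1}\#\{j\in[iN,(i+1)N):|v^{\mathsf T}d_j|\ge\kappa\}.$$

Apply the law of large numbers at each point of a finite $\kappa$-net of the sphere. Together with Fatou's lemma, it shows that $\mathbb EZ_0>qN$ for some $N$. The $Z_i$ are independent and identically distributed, so their averages almost surely converge to $\mathbb EZ_0$. Intersect these events over all rational $q$. The resulting event depends on neither $f$ nor the parameters.

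On this event, suppose that $\liminf_k\|g_k\|>0$, and take $q>p_0$. By Lemma 3.2, the $i$th window contains at least $Z_i$ successes for all large $i$. Hence $\alpha_{iN}\to\infty$, contradicting Lemma 3.1.

(b) For each $N$ and each rational $\kappa>0$, a window of $N$ directions lies in $\{|e_1^{\mathsf T}d|<\kappa\}$ with positive probability. Disjoint windows are independent, so such a window almost surely occurs. Thus (W) fails almost surely, and Theorem 4.2(c) applies. □

**Remark 5.1.** For this choice of directions, part (a) strengthens the guarantee of [8], since one null set serves all objectives. The function in part (b) depends on the realization. It therefore says nothing against almost sure convergence for an objective fixed in advance.

## 6 Concluding remarks

For direct search with step-size expansion, we have replaced the uniform bound on the cosine measure by conditions that are also necessary on $\mathcal F$. The growth condition is exact when $n\ge3$ and arbitrary polling rules and extra directions are allowed. The window and series conditions are exact for symmetric sets under complete polling. Whether a sequence of directions gives the full limit on all of $\mathcal F$ thus depends on its worst windows, and its average behavior does not decide the matter.

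Three questions are not settled here.

- The counterexample in Theorem 4.2(c), and hence in Theorem 5.1(b), has unbounded iterates. When is (W) necessary for objectives with compact level sets?
- The counterexample in Theorem 4.2(b) is in general only $C^1$. What replaces (S) for Lipschitz gradients when infinitely many distinct directions are used?
- What is the exact condition for opportunistic polling on general sets that are not enlarged, and for complete polling on nonsymmetric sets that violate (W)?

## References

[1] M. A. Abramson, C. Audet, J. E. Dennis, Jr., and S. Le Digabel. OrthoMADS: A deterministic MADS instance with orthogonal directions. *SIAM J. Optim.*, 20:948–966, 2009.

[2] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 16:531–547, 2005.

[3] C. Audet. Convergence results for generalized pattern search algorithms are tight. *Optim. Eng.*, 5:101–122, 2004.

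[4] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24:1238–1264, 2014.

[5] A. R. Conn, K. Scheinberg, and L. N. Vicente. *Introduction to Derivative-Free Optimization.* SIAM, Philadelphia, 2009.

[6] K. J. Dzahini, F. Rinaldi, C. W. Royer, and D. Zeffiro. Direct-search methods in the year 2025: Theoretical guarantees and algorithmic paradigms. *EURO J. Comput. Optim.*, 13, 2025. First version: *arXiv:2403.05322v1*, 2024.

[7] G. Fasano, G. Liuzzi, S. Lucidi, and F. Rinaldi. A linesearch-based derivative-free approach for nonsmooth constrained optimization. *SIAM J. Optim.*, 24:959–992, 2014.

[8] S. Gratton, C. W. Royer, L. N. Vicente, and Z. Zhang. Direct search based on probabilistic descent. *SIAM J. Optim.*, 25:1515–1541, 2015.

[9] C. Huang and Z. Zhang. Gradient convergence of direct search based on sufficient decrease. Preprint, February 2026.

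[10] C. Huang and Z. Zhang. Non-convergence analysis of probabilistic direct search. *arXiv:2606.01320*, 2026.

[11] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Rev.*, 45:385–482, 2003.

[12] L. Kuipers and H. Niederreiter. *Uniform Distribution of Sequences.* Wiley, New York, 1974.

[13] V. Kungurtsev, F. Rinaldi, and D. Zeffiro. Retraction based direct search methods for derivative free Riemannian optimization. *arXiv:2202.11052*, 2022.

[14] S. Lucidi and M. Sciandrone. On the global convergence of derivative-free methods for unconstrained optimization. *SIAM J. Optim.*, 13:97–116, 2002.

[15] J. M. Ortega and W. C. Rheinboldt. *Iterative Solution of Nonlinear Equations in Several Variables.* Academic Press, New York, 1970.

[16] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions.* Princeton University Press, Princeton, 1970.
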